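\documentclass[letterpaper,12pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\pd}{\mathrm{pd}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sfamily}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Approximating the Best Proportionality Degree\\ in Committee Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every approval election has a committee that gives each $\ell$-cohesive group
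average satisfaction at least $\ell-1$. We ask how much more can be computed in
elections that admit more. For each fixed $\ell$, and assuming $\p\neq\np$, we
find two sharp thresholds. A polynomial-time algorithm can beat $\ell-1$ by a
constant if and only if the optimum is promised to exceed $\ell$ by a constant.
It can reach $\ell$ once the optimum is $\ell+4$, but it cannot be guaranteed to
exceed $\ell$ until the optimum is $(1\pm o(1))\ln k$, where $k$ is the
committee size. For all values of $\ell$ at once, we prove a rounding theorem:
Every fractional committee can be turned, in polynomial time, into a committee
in which each $\ell$-cohesive group that had average satisfaction at least
$\ell+5$ gets at least $\ell$. Thus the $\np^\np$-complete problem of deciding
if perfect proportionality degree is attainable falls into $\conp$ when we allow
an additive gap of five.
\end{abstract}

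\section{Introduction}

Suppose that we elect a council of thirty people, and that a tenth of the voters
approve the same three candidates. These voters may reasonably expect to
approve, on average, three members of the council. The best general guarantee is
only a little above two, because in some elections the claims of overlapping
groups cannot all be met. Our election, however, may well have a council that
meets every such claim with room to spare. Can we then find one that at least
meets them?

Formally, we have $n$ voters with approval ballots and we choose $k$ candidates.
A group of voters is $\ell$-cohesive if it has at least $\ell n/k$ members and
at least $\ell$ commonly approved candidates \citep{aziz17}. A committee has
\emph{proportionality degree} (PD) $f$ if the members of each $\ell$-cohesive
group approve, on average, at least $f(\ell)$ of the winners
\citep{sanchez17,aziz18,skowron21}. \citet{aziz18} proved that proportional
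approval voting (PAV), as well as its polynomial-time local search variant, has
PD $\ell-1$, and that no rule guarantees $\ell-1+\varepsilon$ for a constant
$\varepsilon>0$. The missing unit matters most to small groups. For $\ell=1$, it
is their whole entitlement.

\citet{jf22} turned from the worst case to the election at hand, and asked how
hard it is to decide if a given PD is attainable. They proved $\np$-hardness for
\emph{perfect} PD, $f(\ell)=\ell$, also known as average justified
representation. \citet{aitao26} strengthened this to $\np^\np$-completeness.
These theorems concern attaining a target exactly. They leave open whether an
efficient algorithm can make any use of the existence of a very proportional
committee. Related optimization questions were studied for the number of
represented members of each cohesive group \citep{tao25} and for the quota that
defines cohesiveness \citep{becker25}. For PD, we know of no earlier algorithm
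that turns an assumption about the optimum into a constant improvement over
$\ell-1$.

Let $\opt_\ell$ be the highest average satisfaction that a single committee can
guarantee to all the $\ell$-cohesive groups of a given election. Our results are
as follows:
\begin{enumerate}
\item For each fixed $\ell$, we find the exact threshold for beating PAV's
  guarantee. If $\opt_\ell\ge\ell+t$ for a constant $t>0$, then in polynomial
  time we can guarantee $\ell-1+\min\{1,t^2/16\}$ to the $\ell$-cohesive groups.
  If we only know that $\opt_\ell\ge\ell$, then guaranteeing
  $\ell-1+\varepsilon$ is $\np$-hard for every constant $\varepsilon>0$.
\item For each fixed $\ell$, we find a second threshold, at $\ln k$. For every
  promised optimum between $\ell+4$ and $(1-\varepsilon)\ln k$, the best
  polynomial-time guarantee is \emph{exactly} $\ell$, unless $\p=\np$. From
  $(1+\varepsilon)\ln k$ on, there is a constant-factor approximation.
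  Table~\ref{tab:results} shows both thresholds.
\item For all $\ell$ simultaneously, we give a polynomial-time rounding
  procedure for fractional committees. It secures average satisfaction $\ell$
  for each $\ell$-cohesive group that had $\ell+5$
  (Theorem~\ref{thm:rounding}). In particular, if a lottery over committees
  gives every $\ell$-cohesive group $\ell+5$ in expectation, for all $\ell$,
  then a single committee has perfect PD. The constant $5$ cannot be replaced by
  $2.9$. It follows that distinguishing elections that admit PD $\ell+5$ from
  those that do not admit perfect PD is in $\conp$. We also show that this
  problem is not in $\p$, unless the exponential time hypothesis fails.
\end{enumerate}
As a by-product, the existence problem for every fixed PD function is either
trivial or $\np$-hard. This covers the case $0<f(1)<1$, left open by
\citet{jf22}.

\begin{table}[t]
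\centering
\small
\begin{tabular}{llll}
\toprule
Promise & Polynomial time & $\np$-hard & Reference\\
\midrule
$\opt_\ell\ge\ell$ & $\ell-1$ (known) & $\ell-1+\varepsilon$
  & Thm.~\ref{thm:gap}\\
$\opt_\ell\ge\ell+t$, $0<t\le4$ & $\ell-1+t^2/16$
  & $\ell-1+\min\{1,t\}+\varepsilon$
  & Cor.~\ref{cor:beat}, Thms.~\ref{thm:gap}, \ref{thm:log}\\
$\opt_\ell\ge(1-\varepsilon)\ln k$ & $\ell$ & more than $\ell$
  & Cor.~\ref{cor:beat}, Thm.~\ref{thm:log}\\
$\opt_\ell\ge(1+\varepsilon)\ln k$ & $\varepsilon^2\opt_\ell/12$ &
  & Prop.~\ref{prop:large}\\
\bottomrule
\end{tabular}
\caption{Guarantees for $\ell$-cohesive groups. Here $\ell$, $t$, and
$\varepsilon\in(0,1)$ are constants, and $k$ is large.}
\label{tab:results}
\end{table}

Our algorithms round a fractional committee and then repair the result. The
first step is the pipage rounding of \citet{ageev04}, applied to Thiele rules by
\citet{dudycz20}. Rounding followed by a repair phase was used by \citet{gao25}
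for approximate core stability, and by \citet{peters26} to combine
representation with approximate efficiency. In our setting, the bound for
rounding alone loses at least $\ln k$. We remove the dependence on $k$ with swap
arguments that descend from the analysis of PAV \citep{aziz17,aziz18}, but in
which each voter's scoring function depends exponentially on his or her
fractional satisfaction.

\section{Preliminaries}

We write $[D]=\{1,\ldots,D\}$. An election $E=(C,V)$ has $m$ candidates and $n$
voters. We let $A(v)$ be the set of candidates approved by voter $v$, and $A(c)$
be the set of voters who approve candidate $c$. A committee is a size-$k$ subset
of $C$, where $k\le m$ is part of the input.

\paragraph{Fractional Committees.}
A fractional committee is a vector $x\in[0,1]^C$ with $\sum_c x_c=k$; in
algorithms it is rational. The satisfaction of voter $v$ is
$x(v)=\sum_{c\in A(v)}x_c$, and that of a nonempty group $X$ is
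$\sat_x(X)=\frac1{|X|}\sum_{v\in X}x(v)$. We identify sets of candidates with
their indicator vectors, so $W(v)=|W\cap A(v)|$. For all $s\ge0$ and
$y\in[0,1)$, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
  \sum_{v\in X}e^{s\,x(v)}(1-y)^{W(v)}
  \ \ge\ |X|\,e^{s\,\sat_x(X)}(1-y)^{\sat_W(X)}.
\end{equation}

\paragraph{Proportionality Degree.}
A group $X$ is $\ell$-cohesive if $|X|\ge\ell n/k$ and
$|\bigcap_{v\in X}A(v)|\ge\ell$. We call $\ell\in[k]$ the cohesiveness level. If
such a group has $\sat_W(X)<\ell$, then one of its commonly approved candidates
is not in $W$.

\begin{definition}
For a fractional committee $x$, let $\pd_\ell(x)$ be the minimum of $\sat_x(X)$
over the $\ell$-cohesive groups $X$, or $+\infty$ if there are none. We say that
$x$ has PD $f$ if $\pd_\ell(x)\ge f(\ell)$ for all $\ell\in[k]$. We let
$\opt_\ell$ be the maximum of $\pd_\ell(W)$ over the committees $W$.
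\end{definition}

For fixed $\ell$, we can find a least satisfied $\ell$-cohesive group in
polynomial time. As in the work of \citet{jf22}, we try each set of $\ell$
candidates and take its $\lceil\ell n/k\rceil$ least satisfied common
supporters. This is a separation oracle for the linear program that maximizes
$\pd_\ell(x)$. So, for fixed $\ell$, the ellipsoid method \citep{gls88} finds a
fractional committee with $\pd_\ell(x)\ge\opt_\ell$ in polynomial time.

\paragraph{Pipage Rounding.}
We use the following form of the method of \citet{ageev04}.

\begin{lemma}\label{lem:pipage}
For each voter $v$, let $\nu_v$ be a finite nonnegative measure on $[0,1]$, and
let
\[
  F(\xi)=\sum_{v\in V}\int\prod_{c\in A(v)}(1-y\xi_c)\,d\nu_v(y).
\]
Given a fractional committee $x$, we can find a committee $W$ with
$F(W)\le F(x)$ in polynomial time, using $O(m)$ evaluations of $F$.
\end{lemma}
\begin{proof}
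If $x$ is not integral, then it has two fractional coordinates, $x_c$ and $x_d$.
Replace them with $x_c+s$ and $x_d-s$. Each product becomes a polynomial in $s$
of degree at most two, with a nonpositive coefficient of $s^2$. Thus $F$ is
concave in $s$, and at one end of the feasible interval its value is at most
$F(x)$. Moving there makes one more coordinate integral and preserves the common
denominator of the coordinates. We repeat this at most $m$ times.
\end{proof}

\paragraph{Computational Complexity.}
Our lower bounds rely on three known results:
\begin{enumerate}
\item In \textsc{RX3C} we have a universe of $3\kappa$ elements and a family
  $\sfamily$ of $3\kappa$ three-element subsets, with each element in exactly
  three of them. Deciding if some $\kappa$ of the sets partition the universe is
  $\np$-complete \citep{gonzalez85}.
\item For each constant $\delta>0$, given a set system over $N$ elements and an
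  integer $K$, it is $\np$-hard to distinguish the case that at most $K$ sets
  cover the universe from the case that every cover has more than
  $(1-\delta)K\ln N$ sets. This is due to \citet{dinur14}, who built on the work
  of \citet{feige98} and \citet{moshkovitz15}.
\item Assume the exponential time hypothesis (ETH) and fix $\delta>0$. No
  polynomial-time algorithm, given a graph and an integer $\kappa$,
  distinguishes the case that there is a $\kappa$-clique from the case that
  every $\kappa$ vertices span at most $\delta\binom\kappa2$ edges
  \citep{manurangsi17}.
\end{enumerate}

\section{Computing a Committee for a Single Level}
\label{sec:single}

Consider a fractional committee $x$ and a rational number $z\in(0,1)$. We give
each voter a weight and, for $y\in(0,1)$, we give each set $W$ of candidates a
cost:
\[
  \omega_v=\prod_{c\in A(v)}(1-zx_c)^{-1}\ \ge\ e^{z\,x(v)},
  \qquad
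  M_y(W)=\frac1n\sum_{v\in V}\omega_v(1-y)^{W(v)}.
\]
Let us apply Lemma~\ref{lem:pipage} with $\nu_v$ equal to the point mass
$\omega_v/n$ at $z$. Then $F(x)=1$, so in polynomial time we get a committee
$W_0$ with
\begin{equation}\label{eq:start}
  M_z(W_0)\le1.
\end{equation}
When the optimum is large, this committee needs no repair.

\begin{proposition}\label{prop:large}
Each group $X$ of at least $n/k$ voters has
$\sat_{W_0}(X)\ge(1-z)\bigl(\sat_x(X)-\frac{\ln k}{z}\bigr)$. Hence, for fixed
$\ell$ and rational $\varepsilon\in(0,1)$, if
$\opt_\ell\ge(1+\varepsilon)\ln k$ then in polynomial time we can find a
committee $W$ with $\pd_\ell(W)\ge\varepsilon^2\opt_\ell/12$.
\end{proposition}
\begin{proof}
By \eqref{eq:amgm} and \eqref{eq:start}, we have
$e^{z\,\sat_x(X)}(1-z)^{\sat_{W_0}(X)}\le k$. Taking logarithms and using
$-\ln(1-z)\le z/(1-z)$ gives the first claim. For the second one, take $x$ with
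$\pd_\ell(x)\ge\opt_\ell$ and $z=1-\varepsilon/4$. Then
$z(1+\varepsilon)\ge1+\varepsilon/2$, so
$\opt_\ell-(\ln k)/z\ge\varepsilon\,\opt_\ell/3$.
\end{proof}

For a constant optimum and large $k$, this bound is vacuous, and we have to
repair $W_0$. We repeatedly add a candidate requested by an underrepresented
group, which lowers the cost. We then have to remove someone. The key
observation is that the removal is free, provided that we also multiply $y$ by
$1+1/k$. Thus our objective gradually turns into a weighted Chamberlin--Courant
score. Since the cost is nonnegative, the requests must stop before $y$
reaches~$1$.

\begin{theorem}\label{thm:single}
Let $\ell$ be a positive integer, and let $a$ and $b$ be rational numbers such
that $\ell-1<a\le\ell$, $b>a+1$, and
\begin{equation}\label{eq:condition}
  \ell\,e^{\,b-a-1}\Bigl(\frac{a+1}{b}\Bigr)^{a+1}\ \ge\ a+1.
\end{equation}
If a fractional committee $x$ has $\pd_\ell(x)\ge b$, then some committee $W$
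has $\pd_\ell(W)\ge a$. For fixed $\ell$, $a$, and $b$, we can find $W$ in
polynomial time.
\end{theorem}
\begin{proof}
Let $z=1-(a+1)/b$ and $y_i=z(1+1/k)^i$, and let $T$ be the first index with
$y_T\ge1$. We start with a committee $W_0$ that satisfies \eqref{eq:start}. In
round $i=0,\ldots,T-1$ we do the following:
\begin{enumerate}
\item If $\pd_\ell(W_i)\ge a$, then we output $W_i$ and stop.
\item Otherwise, we take an $\ell$-cohesive group $X$ with $\sat_{W_i}(X)<a$. As
  $a\le\ell$, its members approve a common candidate $c\notin W_i$. We let
  $W_i'=W_i\cup\{c\}$.
\item If $i+1<T$, then we let $W_{i+1}$ be a size-$k$ subset of $W_i'$ that
  minimizes $M_{y_{i+1}}$.
\end{enumerate}
We have $T\le1+2k\ln(1/z)$ and all the numbers are rationals of polynomial
length, so the running time is as claimed. Suppose that the algorithm outputs no
committee.

First, consider adding $c$. By \eqref{eq:amgm}, and because $|X|\ge\ell n/k$ and
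$y_i/k=y_{i+1}-y_i$, we have
\begin{equation}\label{eq:add}
  M_{y_i}(W_i)-M_{y_i}(W_i')
  =\frac{y_i}{n}\sum_{v\in A(c)}\omega_v(1-y_i)^{W_i(v)}
  >\ell e^{zb}(y_{i+1}-y_i)(1-y_i)^a.
\end{equation}

Next, let $i+1<T$ and $y=y_{i+1}$, and remove a uniformly random member of
$W_i'$. A voter $v$ with $w=W_i'(v)\ge1$ loses an approved candidate with
probability $w/(k+1)$. So the expected factor that multiplies $\omega_v$ in
$M_y$ is
\[
  (1-y)^w+\frac{wy}{k+1}(1-y)^{w-1}
  \ \le\ \Bigl(1-y+\frac{y}{k+1}\Bigr)^w=(1-y_i)^w,
\]
where the inequality follows from the binomial theorem. For $w=0$, the factor is
$1=(1-y_i)^0$. The best removal is no worse than a random one, so
\begin{equation}\label{eq:remove}
  M_{y_{i+1}}(W_{i+1})\le M_{y_i}(W_i').
\end{equation}

We now combine \eqref{eq:start}, \eqref{eq:add}, and \eqref{eq:remove}. As
$(1-y)^a$ is decreasing on $[z,1]$, we get
\[
  0\le M_{y_{T-1}}(W'_{T-1})
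  <1-\ell e^{zb}\sum_{i=0}^{T-1}(y_{i+1}-y_i)(1-y_i)^a
  \le1-\ell e^{zb}\int_z^1(1-y)^a\,dy.
\]
The integral equals $(1-z)^{a+1}/(a+1)$ and we have $zb=b-a-1$. By
\eqref{eq:condition}, the right-hand side is at most zero, which is a
contradiction.
\end{proof}

Condition \eqref{eq:condition} does not involve $k$, $m$, or $n$, and it yields
an improvement over $\ell-1$ for every $b>\ell$.

\begin{corollary}\label{cor:beat}
Fix $\ell$ and a rational $t>0$. If $\opt_\ell\ge\ell+t$, then in polynomial
time we can find a committee $W$ with $\pd_\ell(W)\ge\ell-1+\min\{1,t^2/16\}$.
\end{corollary}
\begin{proof}
We may assume that $t\le4$. Let $\tau=t^2/16$, $a=\ell-1+\tau$, and $b=\ell+t$,
so that $d=b-a-1=4\sqrt\tau-\tau\ge3\sqrt\tau$. After taking logarithms,
\eqref{eq:condition} reads
\[
  d-(\ell+\tau)\ln\Bigl(1+\frac{d}{\ell+\tau}\Bigr)
  \ge\ln\Bigl(1+\frac\tau\ell\Bigr).
\]
For $s\ge0$ we have $s-\ln(1+s)\ge3s^2/(6+4s)$, because the difference vanishes
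at zero and has derivative $4s^3/\bigl((1+s)(6+4s)^2\bigr)$. So the left-hand
side is at least
\[
  \frac{3d^2}{6(\ell+\tau)+4d}\ \ge\ \frac{27\tau}{6\ell+6\tau+12\sqrt\tau}
  \ \ge\ \frac{27\tau}{24\ell}\ \ge\ \ln\Bigl(1+\frac\tau\ell\Bigr).
\]
Thus we can apply Theorem~\ref{thm:single} to a fractional committee that
maximizes $\pd_\ell$.
\end{proof}

For $\ell=a=1$, condition \eqref{eq:condition} already holds with $b=4.2$. So
the committees sought in the \textsc{Unit-PD-Committee} problem of \citet{jf22},
i.e., those with $\pd_1(W)\ge1$, can be found efficiently whenever the
fractional optimum is at least $4.2$. Example~\ref{ex:gap} shows that they need
not exist when it is only known to be at least $3.9$.

\section{Locating the Two Thresholds}
\label{sec:hardness}

Corollary~\ref{cor:beat} starts to work at $\ell$, and
Proposition~\ref{prop:large} starts to work at $\ln k$. We now show that neither
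threshold can be lowered. For fixed $\ell$ we can compute $\pd_\ell(W)$ in
polynomial time, so hardness of distinguishing two values of $\opt_\ell$ implies
hardness of the corresponding search problem.

The first threshold is the case $a=\ell-1+\varepsilon$, $b=\ell$ of the next
theorem. In the reduction, every set of voters of a certain composition is
cohesive, but its own candidates are slightly too unpopular to be worth their
seats. Such groups detect a poor cover without helping to improve it.

\begin{theorem}\label{thm:gap}
Fix a positive integer $\ell$ and numbers $a$ and $b$ with $\ell-1<a\le b<a+1$.
It is $\np$-hard to distinguish elections with $\opt_\ell\ge b$ from those with
$\opt_\ell<a$.
\end{theorem}
\begin{proof}
We first choose several constants. Let $h=\lceil a\rceil\ge\ell$. Take a
rational $p\in(0,1)$ with $b-h<p<a-h+1$. Then take a rational $\theta\in(1/2,1)$
so close to $1$ that
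\[
  \theta\ge1-\frac{p}{\ell+1}
  \qquad\text{and}\qquad
  h+1-\frac{1-p}{\theta}\ge b,
\]
and an integer $D\ge45(h+1)^2/(1-\theta)$. There will be two types of voters,
$H\in\{h,h+1\}$. For a positive integer $r$, put
\[
  r_h=(1-p)r,\qquad r_{h+1}=pr,\qquad q=\theta r,\qquad N_H=\frac{r_HD}{3H}.
\]
We fix $r$ so that $q/\ell$ and all of $r_H$, $\theta r_H$, and
$N_H/\binom DH^3$ are integers.

Given an instance of \textsc{RX3C}, we let $k=D\kappa$ and create a \emph{set
candidate} $(S,i)$ for each $S\in\sfamily$ and $i\in[D]$. Consider an element
that belongs to sets $S_1,S_2,S_3$. For each type $H$, this element has $N_H$
voters, divided evenly among the triples $(I_1,I_2,I_3)$ of size-$H$ subsets of
$[D]$. Such a voter approves $(S_j,i)$ for each $j\in[3]$ and $i\in I_j$. Thus
each set candidate has $r_H$ supporters of type $H$, and there are $n_H=kr_H/H$
voters of this type.

Next, for each set that consists of $\theta r_h$ voters of type $h$ and
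$\theta r_{h+1}$ voters of type $h+1$, we create $\ell$ \emph{group candidates},
approved by exactly these $q$ voters. As $q$ is a constant, this takes
polynomial time. We have $\ell(n_h+n_{h+1})/k\le r(1-\frac p{\ell+1})\le q$, so
we can add voters with empty ballots until $\ell n/k=q$. Now each of the above
sets is $\ell$-cohesive.

Suppose that there is an exact cover, and elect all the $D$ copies of each of
its sets. Every voter of type $H$ has satisfaction $H$. An $\ell$-cohesive group
has at least $q$ members. As they approve a common candidate, none of them has
an empty ballot and at most $r_h$ are of type $h$. So the satisfaction of the
group is at least $h+1-r_h/q\ge b$.

Conversely, suppose that $\pd_\ell(W)\ge a$. If for both types $H$ at least
$\theta r_H$ voters had satisfaction below $H$, then we would get an
$\ell$-cohesive group with satisfaction at most $h-1+p<a$. So let us fix a type
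$H$ for which fewer than $\theta r_H$ voters have satisfaction below $H$, and
consider only the voters of this type. If $W$ contains $s$ group candidates,
then their total satisfaction is
$(k-s)r_H+s\theta r_H=Hn_H-s(1-\theta)r_H$. Hence
\[
  \sum_v\max\{W(v)-H,0\}+s(1-\theta)r_H=\sum_v\max\{H-W(v),0\}<Hr_H.
\]
So fewer than $Hr_H$ voters have satisfaction above $H$, and $s<H/(1-\theta)$.
The number of voters who have satisfaction other than $H$, or approve an elected
group candidate, is thus at most
\[
  r_H+Hr_H+\frac{Hr_H}{1-\theta}\ \le\ \frac{3Hr_H}{1-\theta}
  =\frac{9H^2N_H}{(1-\theta)D}\ \le\ \frac{N_H}{5}.
\]

For each $S\in\sfamily$, independently draw a uniformly random size-$H$ subset
$I$ of $[D]$, and let $Z_S$ be the number of $i\in I$ with $(S,i)\in W$. By the
above bound, for each element and its sets $S_1,S_2,S_3$ we have
\begin{equation}\label{eq:decode}
  \Pr[Z_{S_1}+Z_{S_2}+Z_{S_3}=H]\ge4/5.
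\end{equation}
Conditioning on two of the summands shows that each $Z_S$ takes some value $m_S$
with probability at least $4/5$. This value is clearly unique.

We claim that $m_S\in\{0,H\}$. Sampling with replacement changes the
distribution of $Z_S$ by at most $H^2/D\le1/45$ in total variation, and makes it
binomial with $H$ trials. For $0<j<H$, binomial probabilities satisfy
$\pi_j\le2\sqrt{\pi_{j-1}\pi_{j+1}}\le\pi_{j-1}+\pi_{j+1}$, so $\pi_j\le1/2$.
As $1/2+1/45<4/5$, the claim follows.

The event in \eqref{eq:decode} and the three events $Z_{S_j}=m_{S_j}$ each fail
with probability at most $1/5$, so they can hold together. Thus
$m_{S_1}+m_{S_2}+m_{S_3}=H$ for every element, and the sets with $m_S=H$ form an
exact cover.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Fix a function $f$ from positive integers to rationals. If $f(\ell)\le\ell-1$
for all $\ell$, then every election has a committee with PD $f$. Otherwise,
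deciding if there is one is $\np$-hard.
\end{corollary}
\begin{proof}
The first part is due to \citet{aziz18}. For the second one, take the least
$\ell$ with $f(\ell)>\ell-1$ and use the above reduction with $a=b=f(\ell)$. We
only need to check that an exact cover also satisfies the other levels. It gives
satisfaction at least $\ell$ to each voter with a nonempty ballot, which
suffices for the lower ones. At the higher ones there are no cohesive groups.
Indeed, a group candidate has only $q$ supporters, and two set candidates share
at most $r(h+1)/D<q$.
\end{proof}

Theorem~\ref{thm:single} stops at $\ell$ because a group with satisfaction
$\ell$ may have no common candidate left to ask for. This obstacle affects every
efficient algorithm.

\begin{theorem}\label{thm:log}
Fix a positive integer $\ell$ and $\varepsilon\in(0,1)$. It is $\np$-hard to
distinguish elections with $\opt_\ell\ge(1-\varepsilon)\ln k>\ell$ from those
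with $\opt_\ell\le\ell$.
\end{theorem}
\begin{proof}
We reduce from the gap version of set cover with $\delta=\varepsilon/3$. We may
assume that $K\le N$ and that $N$ is large. Let
\[
  B=\lfloor(1-2\delta)\ln N\rfloor,\qquad
  T=\lceil\ell N/(\delta K)\rceil,\qquad k=TKB.
\]
We have $k\ge N$ and $k=O(N\log N)$, so $B\ge(1-\varepsilon)\ln k>\ell$. We take
$T$ disjoint copies of the set system, and their $n=TN$ elements are the voters.
For each set in each copy, we create $B$ candidates approved by its elements. We
add $\ell$ candidates approved by everyone and $k$ candidates approved by no
one. Every group of at least $\ell n/k$ voters is $\ell$-cohesive.

If at most $K$ sets cover the universe, then we can elect all their candidates
in all the copies, and each voter has satisfaction at least $B$. Suppose instead
that every cover has more than $(1-\delta)K\ln N$ sets, and consider any
committee. The number of copies from which it has more than $(1-\delta)K\ln N$
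members is at most $T\frac{1-2\delta}{1-\delta}\le(1-\delta)T$. In each other
copy, some voter is not covered by the elected sets and so has satisfaction at
most $\ell$. There are at least $\delta T\ge\ell N/K\ge\ell n/k$ such voters, so
they form an $\ell$-cohesive group.
\end{proof}

\section{Computing a Committee for All Levels}
\label{sec:all}

The algorithm from Theorem~\ref{thm:single} serves one cohesiveness level, and
it has to find cohesive groups, which is $\np$-hard when the level is part of
the input \citep{jf22}. In this section we give a rounding procedure that serves
all the levels and never looks for a cohesive group.

\subsection{Rounding a Fractional Committee}

\begin{theorem}\label{thm:rounding}
There is a polynomial-time algorithm that, given an election and a fractional
committee $x$, outputs a committee $W$ such that for every $\ell\in[k]$ and
every $\ell$-cohesive group $X$,
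\[
  \sat_x(X)\ge\ell+5\quad\Longrightarrow\quad\sat_W(X)\ge\ell.
\]
\end{theorem}

Under PAV, a voter who approves $w$ committee members values the next one at
$\frac1{w+1}=\int_0^1(1-y)^w\,dy$. We use instead
\[
  g(w)=\int_0^1(1-y)^we^{\mu y}\,dy,\qquad\text{where }\mu=\tfrac23x(v).
\]
For $w\ge1$ this function satisfies $w\,g(w-1)-\mu\,g(w)=1$, a form of the
Stein--Chen equation for the Poisson distribution \citep{chen75}. So we can
weigh the swaps that help a cohesive group against those that move the committee
towards $x$. Moreover, by \eqref{eq:amgm}, we can bound the gain of a group
using only its two average satisfactions. (An auxiliary objective given by an
exponentially weighted integral also guides the local search of
\citet{filmus14} for submodular maximization.) We need the following estimate,
proved in Appendix~\ref{app:integral}.

\begin{lemma}\label{lem:integral}
For each positive integer $\ell$, the integral
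$I_\ell=\int_0^1(1-y)^\ell e^{\frac23(\ell+5)y}\,dy$ satisfies
$\ell I_\ell\ge3\bigl(1+\frac1{40\ell}\bigr)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Let $\eta=1/(100k)$ and $\mu_v=\frac23x(v)\le k$. To keep all the numbers
rational, we replace the exponential by a Taylor polynomial:
\[
  P_v(y)=\sum_{j=0}^{100k^2}\frac{(\mu_vy)^j}{j!},
  \qquad
  g_v(w)=\int_0^1(1-y)^wP_v(y)\,dy.
\]
For $y\in[0,1]$, Markov's inequality for the Poisson distribution gives
$(1-\eta)e^{\mu_vy}\le P_v(y)\le e^{\mu_vy}$. The numbers $g_v(0),\ldots,g_v(k)$
are positive, decreasing, and computable in polynomial time. Since $P_v(0)=1$
and $P_v'\le\mu_vP_v$, integration by parts gives
\begin{equation}\label{eq:stein}
  w\,g_v(w-1)-\mu_v\,g_v(w)\le1
\end{equation}
for $w\ge1$. This also holds for $w=0$ if we read the first term as zero.

We define the cost of a committee as
\[
  \Psi(W)=\sum_{v\in V}\ \sum_{j=W(v)}^{k}g_v(j).
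\]
First, we apply Lemma~\ref{lem:pipage} with $d\nu_v(y)=P_v(y)\,dy$. We have
$F(x)\le\sum_v\int_0^1e^{-yx(v)}e^{\mu_vy}\,dy\le n$, so we get a committee
$W_0$ with $\sum_vg_v(W_0(v))\le n$. Hence $\Psi(W_0)\le(k+1)n$. Then, as long
as swapping a member for a nonmember lowers $\Psi$ by more than $\eta n/k$, we
perform such a swap. After $O(k^3)$ swaps we stop at a committee $W$, which we
output.

Suppose that an $\ell$-cohesive group $X$ has $\sat_x(X)\ge\ell+5$ and
$\sat_W(X)<\ell$. Its members approve a common candidate $c^*\notin W$. For
$c\in C$ and $d\in W$, let
\[
  \Delta^+(c)=\sum_{v\in A(c)}g_v(W(v)),\qquad
  \Delta^-(d)=\sum_{v\in A(d)}g_v(W(v)-1),
\]
and let $\lambda=\max_{c\notin W}\Delta^+(c)$. Replacing $d\in W$ with
$c\notin W$ lowers $\Psi$ by at least $\Delta^+(c)-\Delta^-(d)$. Indeed, this
difference is exact for the voters who approve at most one of the two
candidates, and the others contribute negatively to it while their costs do not
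change. Thus $\Delta^-(d)\ge\lambda-\eta n/k$ for all $d\in W$. We obtain
\begin{align*}
  \frac{\lambda k}{3}-\eta n
  &\le\sum_{d\in W}\Bigl(1-\frac23x_d\Bigr)\Delta^-(d)
     -\frac23\sum_{c\notin W}x_c\,\Delta^+(c)\\
  &\le\sum_{d\in W}\Delta^-(d)-\frac23\sum_{c\in C}x_c\,\Delta^+(c)\\
  &=\sum_{v\in V}\Bigl(W(v)\,g_v(W(v)-1)-\mu_v\,g_v(W(v))\Bigr)\ \le\ n.
\end{align*}
The first inequality uses $\sum_cx_c=k$, the second one uses
$\Delta^-(d)\ge\Delta^+(d)$, and the last one is \eqref{eq:stein}. So
$\lambda\le3(1+\eta)n/k$.

On the other hand, by \eqref{eq:amgm}, Lemma~\ref{lem:integral}, and
$\ell\le k$, we have
\begin{align*}
  \lambda\ge\Delta^+(c^*)
  &\ge(1-\eta)\int_0^1\sum_{v\in X}e^{\frac23yx(v)}(1-y)^{W(v)}\,dy\\
  &\ge(1-\eta)\frac{\ell n}{k}I_\ell
  \ \ge\ 3(1-\eta)\Bigl(1+\frac52\eta\Bigr)\frac nk
  \ >\ 3(1+\eta)\frac nk,
\end{align*}
where the last step holds because $\eta<1/5$. This is a contradiction.
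\end{proof}

The next example shows that we cannot replace $5$ by $2.9$, and that the value
$4.2$ from Section~\ref{sec:single} is close to the best possible.

\begin{example}\label{ex:gap}
Let $\beta=3.92$ and let $k$ be large. We take $25k^3$ \emph{base} candidates
and, for each set of $98k^2$ of them, $k$ \emph{ordinary} voters who approve
this set. We add $2k$ \emph{extra} voters and let $q=n/k$. For each group of
$q-1$ ordinary voters and one extra voter, we add a candidate approved by
exactly this group.

Spreading $k$ seats evenly over the base candidates gives satisfaction $\beta$
to each ordinary voter. So each cohesive group gets at least
$\beta(1-1/q)\ge3.9$. There are no $2$-cohesive groups, as two base candidates
share at most $n(\beta/k)^2$ supporters. Thus this fractional committee has PD
$\ell+2.9$.

Now take a committee $W$ with $s$ base candidates, and let $\mu=\beta s/k$. The
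number of these candidates approved by a random ordinary voter is within total
variation distance $O(1/k)$ of a Poisson variable with mean $\mu$. Each of the
other $k-s$ members has $q-1$ ordinary supporters. So the average of
$\max\{2-W(v),0\}$ over the ordinary voters is at least
\[
  (2+\mu)e^{-\mu}-(1-\mu/\beta)-O(1/k).
\]
Without the error term, this function of $\mu$ is convex, and its minimum,
attained near $\mu=2.665$, exceeds $0.004$. Hence, for large $k$, some $q-1$
ordinary voters have satisfaction at most one. Also, some extra voter has
satisfaction zero. Together they form a $1$-cohesive group with satisfaction
below one.
\end{example}

\subsection{Finding a Fractional Committee}

To use Theorem~\ref{thm:rounding}, we need a good fractional committee. For
this, it suffices to be able to solve the \textsc{PD-Failure} problem, which
asks if $\pd_\ell(W)$ is below a given threshold. \citet{jf22} proved that this
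problem is $\np$-complete and expressed it as an integer linear program.

\begin{corollary}\label{cor:conp}
Given an oracle for \textsc{PD-Failure}, in polynomial time we can either find a
committee with perfect PD, or correctly report that no fractional committee has
PD $\ell+5$. Further, the promise problem whose ``yes''-instances have a
committee with PD $\ell+5$, and whose ``no''-instances have no committee with
perfect PD, is in $\conp$.
\end{corollary}
\begin{proof}
Fractional committees with PD $\ell+5$ form a polytope, with one constraint for
each level and each cohesive group of this level. Finding a violated constraint
is an $\np$ search problem, so the oracle lets us run the ellipsoid method. If
the polytope is nonempty, then we round one of its points using
Theorem~\ref{thm:rounding}.

In particular, the polytope is empty for every ``no''-instance. By Helly's
theorem, there are then at most $m+1$ group constraints that no fractional
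committee satisfies together. These groups form a certificate that we can check
in polynomial time. A ``yes''-instance has no such certificate.
\end{proof}

So, unless $\np=\conp$, this relaxation of the $\np^\np$-complete problem of
\citet{aitao26} is not even $\np$-hard. No oracle is needed if we only care
about the levels up to a fixed constant. The same holds for all the levels in
candidate interval and voter interval elections, because the \textsc{PD-Failure}
algorithms of \citet{jf22} for these domains work unchanged with fractional
satisfactions. In general, however, the oracle cannot be removed, even if we
increase the gap.

\begin{theorem}\label{thm:eth}
Assume ETH and fix a positive integer $t$. No polynomial-time algorithm
distinguishes elections that have a committee with PD $\ell+t$ from those that
have no committee with perfect PD.
\end{theorem}
\begin{proof}
Let $K=20t+41$ and $\delta=1/(4K^2)$. We reduce from the gap version of the
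clique problem, using a cycle of overlapping groups as in the lower bound of
\citet{aziz18}. We may assume that $\kappa\ge2$, that the graph has at least
$\binom\kappa2$ edges, and that its number of vertices, $N$, is large. Let
$Q=20\kappa$, $L=N\binom\kappa2$, and $k=4L-1$.

The voters form four blocks of size $LQ+\kappa$, arranged in a cycle. Adjacent
blocks share $6\kappa$ voters and opposite ones are disjoint, so $n=kQ$. In each
block we identify $N$ unshared voters with the vertices of the graph. For each
block and each edge, we create $N$ candidates approved by the whole block except
for the endpoints of this edge.

Suppose that there is a $\kappa$-clique. Given a committee, consider a block
with the fewest elected candidates, say $j\le L-1$. Removing the clique from
this block leaves an $L$-cohesive group of size $LQ$. The two adjacent blocks
have at most $4L-1-2j$ elected candidates in total, so the satisfaction of this
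group is at most
\[
  j+\frac{6\kappa(4L-1-2j)}{LQ}\ \le\ L-1+\frac{0.3(2L+1)}{L}\ <\ L.
\]

Suppose instead that every $\kappa$ vertices span at most $\delta\binom\kappa2$
edges. By averaging, every set of at most $K\kappa$ vertices spans at most
$\delta\binom{K\kappa}2\le\frac12\binom\kappa2$ edges. Elect at least $L-1$
candidates from each block, and let $X$ be an $\ell$-cohesive group. As
$|X|>6\kappa$, all its common candidates belong to one block, which contains
$X$. Hence its satisfaction is at least
\[
  (L-1)\Bigl(1-\frac2{|X|}\Bigr)\ \ge\ L-1-\frac{L}{20\ell}.
\]
If $\ell\le L/2$, then this is at least $0.95L-1\ge\ell+t$. If
$L/2<\ell\le L-t-2$, then it is at least $L-1.1\ge\ell+t$. Finally, if
$\ell>L-t-2$, then $X$ omits at most $K\kappa$ voters of its block. Its common
candidates correspond to edges among the omitted vertices, so there are at most
$L/2<\ell$ of them, which is impossible. Thus the committee has PD $\ell+t$.
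\end{proof}

\section{Conclusions and Future Work}

An efficient algorithm can benefit from the existence of a very proportional
committee. For each fixed level, and assuming $\p\ne\np$, the benefit begins
exactly when the optimum exceeds $\ell$. A constant margin recovers the whole
unit missing from PAV's guarantee, and nothing more can be guaranteed until the
optimum approaches $\ln k$. A constant margin also suffices for all the levels
together, once a suitable fractional committee is known.

We leave two questions open. The first is the exact margin needed to reach
$\ell$ at a fixed level in polynomial time; our results place it between $1$ and
$4$. The second concerns small margins, for which our algorithm serves one level
only. We do not know if fractional PD $\ell+t$, for an arbitrarily small $t>0$,
lets us beat $\ell-1$ by a constant at all the levels simultaneously.

\appendix

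\section{Proof of Lemma~\ref{lem:integral}}
\label{app:integral}

Let $\mu=\frac23(\ell+5)$. We expand the exponential and use
$\int_0^1(1-y)^\ell y^j\,dy=\frac{\ell!\,j!}{(\ell+j+1)!}$ to get
\[
  I_\ell=\sum_{j\ge0}\frac{\mu^j}{(\ell+1)\cdots(\ell+j+1)}
  =\frac{\ell!}{\mu^{\ell+1}}\Bigl(e^\mu-\sum_{j=0}^{\ell}\frac{\mu^j}{j!}\Bigr).
\]
For $\ell=1,2,3$, the closed form shows that $\ell I_\ell/3$ exceeds $1.03$,
$1.17$, and $1.19$, respectively. Each of these numbers is larger than
$1+\frac1{40}$.

For $\ell\ge4$, we apply the weighted AM--GM inequality twice:
\[
  \frac{(\ell+1)I_\ell}{3}
  =\sum_{j\ge0}\frac13\Bigl(\frac23\Bigr)^j\prod_{i=1}^j\frac{\ell+5}{\ell+1+i}
  \ \ge\ \prod_{i\ge1}\Bigl(\frac{\ell+5}{\ell+1+i}\Bigr)^{(2/3)^i}
  \ \ge\ \Bigl(\frac{\ell+5}{\ell+4}\Bigr)^2.
\]
The first application has weights $\frac13(\frac23)^j$ for $j\ge0$. The second
one bounds the product of the denominators and has weights $\frac12(\frac23)^i$
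for $i\ge1$, under which the mean of $i$ is $3$. Therefore
\[
  \frac{\ell I_\ell}{3}\ \ge\ \frac{\ell(\ell+5)^2}{(\ell+1)(\ell+4)^2}
  =1+\frac{\ell^2+\ell-16}{(\ell+1)(\ell+4)^2}
  \ \ge\ 1+\frac{\ell^2/4}{5\ell^3}=1+\frac1{20\ell},
\]
which proves the lemma. \qed

\end{document}
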